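# PRIVATE OVERPARAMETERIZED LINEAR REGRESSION WITHOUT PUBLIC DATA: OPTIMAL RATES FOR EVERY SPECTRUM AND EXACT CONSTANTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study differentially private linear regression with sub-Gaussian features of arbitrary dimension, a bounded ground truth, and an unknown covariance matrix. Suppose that the eigenvalues are at most $\lambda_1\ge\lambda_2\ge\cdots$, where this sequence has a bounded sum. For $N$ examples and privacy budget $\epsilon\le1$, we prove that the minimax excess risk is, up to logarithmic factors,
$$\min_{k\ge0}\Big\{\lambda_{k+1}+\frac kN+\frac{k^2}{N^2\epsilon^2}\Big\}+\min\Big\{\lambda_1,\frac1{N\epsilon}\sum_{i>N\epsilon}\lambda_i\Big\}$$
under both pure and concentrated differential privacy. The first term is the rate when the covariance is known, and the second is the price of not knowing it. For polynomial and exponential decay we also find the exact leading constant under concentrated privacy, and attain it with a one-pass, polynomial-time algorithm that uses no public data. When $\lambda_i=i^{-r}$ and $\epsilon\gg N^{-r/(2r+2)}$, this algorithm matches the non-private minimax risk, of order $N^{-r/(r+1)}$, including its constant.

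## 1 INTRODUCTION

Models trained on personal records often have more parameters than there are records. Most guarantees for learning with differential privacy (DP) (Dwork et al., 2006) grow with the number of parameters and say nothing about such models. Linear regression is the simplest problem in which to ask what should replace the dimension.

We observe $N$ independent copies of $(x,y)$, where $y=\langle w^*,x\rangle+\zeta$ and $x\in\mathbb R^d$ has covariance $H$. We seek a private $\hat w$ with a small value of
$$\mathcal E(\hat w)=(\hat w-w^*)^\top H(\hat w-w^*),$$
which is the excess mean squared prediction error. The dimension $d$ may be far larger than $N$.

Our starting point is the paper *Private Overparameterized Linear Regression Without Suffering in High Dimensions*, cited below as [POLR]. Its Theorem 4.2 bounds the risk of a variant of DP-FTRL in terms of the spectrum of $H$. For bounded $\|w^*\|$, $\lambda_i=i^{-r}$ and a constant budget, it gives $\widetilde O(N^{-r/(1+2r)})$ with isotropic noise. When unlabeled public data is used to shape the noise, it gives $\widetilde O(N^{-\min\{r/(3+r),\,2r/(1+3r)\}})$. Both rates are polynomially slower than the non-private rate. That paper has no lower bound, and it leaves open the best noise covariance and the removal of public data. We therefore ask:

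**What is the smallest risk that a private algorithm can achieve for a given spectrum, and when does public data reduce it?**

The main obstacle is that the leading eigenvectors of $H$ are themselves sensitive, and there may be too few examples to release them.

**Contributions.**

- We determine the minimax risk for every spectrum, up to logarithmic factors (Theorem 4.2). The upper bound holds under pure DP and uses no public data. It rests on a private *prior* that gives moderate mass to good predictors, so that no eigenspace is ever released.
- The lower bound shows that knowledge of $H$, and hence any amount of unlabeled public data, improves the risk by more than logarithmic factors only when the tail term in the abstract dominates. This never happens for a constant budget. For smaller budgets the improvement can be polynomial.
- We express the leading constant as the value of a convex program, whose solution also gives the optimal noise covariance (Theorem 4.3). An efficient algorithm attains this value up to an explicit remainder, without knowing $H$, its spectrum or the noise distribution. The remainder is negligible for both spectra studied in [POLR] (Corollary 4.4).

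**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|v\|_A^2=v^\top Av$, and $d_H(\tau)=\operatorname{tr}H(H+\tau I)^{-1}$. Eigenvalues are in decreasing order and are zero beyond the dimension. Throughout, $\epsilon\le1$ and
$$n=N\epsilon,\qquad L=\lceil\log n\rceil,\qquad \ell=\log L,\qquad b=\lfloor N/L^2\rfloor .$$
We assume that $n$ exceeds a constant, and $o(1)$ refers to $n\to\infty$. This constant, the constants $c,C>0$ and all $o(1)$ terms depend only on $T,B,\sigma_z$ and the law of $\zeta$, introduced below. In particular, they are uniform in $d$, $H$, $w^*$ and $\epsilon$. An event holds *w.o.p.* (with overwhelming probability) if it fails with probability at most $Ce^{-cL^2}$.

### 1.1 ADDITIONAL RELATED WORK

When $N\epsilon\gtrsim d$, the optimal risk is $d/N+d^2/(N\epsilon)^2$ up to logarithms (Cai et al., 2021; Varshney et al., 2022), and it can be attained without dependence on the condition number (Brown et al., 2024). Bombari et al. (2025) remove the logarithms for well-conditioned data with $d$ proportional to $N$. Rates of the same form as our first term are known for nonparametric estimation in a fixed basis (Lalanne et al., 2023).

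Among dimension-free results, Choquette-Choo et al. (2024) bound the stationary error of correlated-noise methods by an effective dimension. Arora et al. (2022) use random projections to obtain worst-case rates for generalized linear models. The closest later work is by Lee et al. (2025), who use random projections to obtain minimax rates for bounded kernels under a polynomial eigenvalue condition. For mean estimation, Gaucher et al. (2026) show that an unknown covariance forces dependence on the ambient dimension. In our problem it costs only a spectral tail term. We know of no earlier result that identifies this term, or the exact private constant with unknown covariance.

Several of our tools are borrowed. The selection step adapts the exponential mechanism (McSherry & Talwar, 2007) to posteriors built from pairwise tests (Audibert & Catoni, 2010; Baraud & Birgé, 2020). Private priors appear in Dziugaite & Roy (2018), for a different purpose. Ours is related to the noisy power method (Hardt & Price, 2014) and to self-distillation (Mobahi et al., 2020). The efficient algorithm uses recursive preconditioning (Kamath et al., 2019), Pinsker's (1980) filter, bounded influence functions (Hampel, 1974) and score estimation (Stone, 1975). The lower bounds build on the van Trees inequality (Gill & Levit, 1995), tracing arguments (Dwork et al., 2015; Cai et al., 2021), and $\chi^2$ bounds on the variance of a private mechanism (Nikolov & Tang, 2024).

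## 2 PROBLEM SETTING AND PRELIMINARIES

**Assumption 2.1.** We have $x=H^{1/2}z$, where $\mathbb Ez=0$, $\mathbb Ezz^\top=I$, and $\mathbb E\exp(\langle h,z\rangle^2/\sigma_z^2)\le2$ for all unit $h$, with $\sigma_z\ge2$. Moreover, $\operatorname{tr}H\le T$, $\|w^*\|\le B$, and $\zeta$ is independent of $x$.

This assumption is always in force. The next one, also used in [POLR], is needed only to attain the exact constant.

**Assumption 2.2.** The coordinates of $z$ are independent.

The lower bounds and the exact constant require regular noise.

**Assumption 2.3.** The noise has an even, absolutely continuous density $f$ whose score $s=-f'/f$ satisfies $\mathcal I:=\mathbb Es(\zeta)^2<\infty$. We set $\mathcal J=\mathbb E|s(\zeta)|$.

For $N(0,\sigma^2)$ noise, $\mathcal I=1/\sigma^2$ and $\mathcal J^2=2/(\pi\sigma^2)$.

**Definition 2.4.** Two datasets are adjacent if they differ by replacing one record. A mechanism is *$\epsilon$-DP* if its output laws $P,P'$ on adjacent datasets satisfy $P\le e^\epsilon P'$. It is *$\epsilon$-CDP* if their Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\epsilon^2/2$ for all $\alpha>1$.

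The second notion is $\epsilon^2/2$-zero-concentrated DP, the type of guarantee proved for tree aggregation in [POLR]. It is implied by $\epsilon$-DP, and it implies $(\epsilon^2/2+\epsilon\sqrt{2\log(1/\delta)},\delta)$-DP for every $\delta$. Adding $N(0,\Delta^2I/\epsilon^2)$ to a statistic of sensitivity $\Delta$ is $\epsilon$-CDP (Bun & Steinke, 2016).

A *batch* is a set of $b$ records not used before. To *release* the batch average of vectors of norm at most $R$ is to apply this Gaussian mechanism with $\Delta=2R/b$. Our algorithms use $O(L)$ batches, which leaves $N'=(1-o(1))N$ records for their last step.

An *$m$-sketch* is a matrix $\Phi\in\mathbb R^{m\times d}$ with independent $N(0,1/m)$ entries. We write $u=\Phi x$ and $K=\Phi H\Phi^\top$.

## 3 PRIVATE OVER-PARAMETERIZED LINEAR REGRESSION

For a sequence $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum at most $T$, define
$$\mathcal R_0=\min_{k\ge0}\Big\{\lambda_{k+1}+\frac kN+\frac{k^2}{n^2}\Big\},\qquad \mathcal T=\min\Big\{\lambda_1,\frac1n\sum_{i>n}\lambda_i\Big\}.\tag{3.1}$$

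### 3.1 DIFFERENTIALLY PRIVATE ALGORITHM

---
**Algorithm 1: Selection under a private prior**

**Input:** the data, $\epsilon$, and bounds $\lambda_i\ge\lambda_i(H)$.

1. Let $k$ attain $\mathcal R_0$. If $k=0$ or $\mathcal T=\lambda_1$, output $0$. Otherwise draw an $m$-sketch with $m=\lfloor n/L^{10}\rfloor$, and set
$$\tau=\lambda_{k+1}+\frac Lm\sum_{i>k}\lambda_i+\frac1{n^2},\quad \mu=16\tau,\quad \sigma_t^2=\max\Big\{\frac{4^{-t}}k,\frac1m\Big\},\quad h_t^2=\frac{\epsilon b\mu\sigma_t^2}4 .$$
2. Let $v_0\sim N(0,I_m/k)$. For $t=1,\dots,L$, let $v_t$ given $v_{t-1}$ have density proportional to
$$\exp\Big(-\frac{\|v\|^2}{2\sigma_t^2}-\frac\epsilon8\sum_{j\in\text{batch }t}\min\Big\{1,\frac{\langle v-v_{t-1},u_j\rangle^2}{h_t^2}\Big\}\Big).\tag{3.2}$$
Let $\pi$ be the law of $v_L\mathbb 1\{\|v_L\|\le n\}$ given the sketch and these batches.
3. Set $\delta_*=L^3(\sqrt\mu+\sqrt{k/N}+k/n)$ and $\beta=\min\{\epsilon/4,\delta_*\}$. On the remaining records, define
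$$U(v,v')=\sum_j\operatorname{sign}\langle v'-v,u_j\rangle\,\tanh(y_j-\langle v,u_j\rangle).$$
4. Draw $\hat v$ from the law proportional to $\pi(dv)\big/\int e^{\beta U(v,v')}\pi(dv')$. Output $\Phi^\top\hat v$.
---

**Private prior.** With probability $e^{-O(kL)}$, the vector $v_0$ agrees with the target on the $k$ leading directions of $K$. It is useless on the other directions. Each step of (3.2) is a noisy ridge regression on the previous step's predictions, which preserves the leading directions and shrinks the rest. Thus $\pi$ gives mass $e^{-O(kL)}$ to good predictors, although $k$ may be much smaller than $m$.

**Selection.** A large $U(v,v')$ is evidence against $v$. Step 4 uses this evidence to turn a small prior mass into a large probability. It may use the entire measure $\pi$, because changing one record changes $\pi$ only by a factor $e^{\pm\epsilon/4}$.

If the noise is not symmetric, we first replace each disjoint pair of records by its difference divided by $\sqrt2$. This halves $N$ and symmetrizes the noise. It preserves privacy, and it preserves Assumption 2.1 up to a constant factor in $\sigma_z$.

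### 3.2 DESIGN OF THE NOISE COVARIANCE

Suppose we estimate the $i$th whitened coefficient by averaging $z_ig_i(\text{residual})$, and add noise of variance $4\omega_i/n^2$. The coefficient is then shrunk by the factor $a_i=\mathbb Eg_i(\zeta)s(\zeta)$. Privacy requires, roughly, that $\sum_ig_i^2/\omega_i\le1$. With $\lambda_i=\lambda_i(H)$, $\omega_i\ge0$ and the convention $0/0=0$, this suggests defining
$$\mathcal V(a)=\inf\Big\{\frac1N\sum_i\mathbb Eg_i(\zeta)^2+\frac4{n^2}\sum_i\omega_i:\ \mathbb Eg_i(\zeta)s(\zeta)=a_i,\ \sup_t\sum_i\frac{g_i(t)^2}{\omega_i}\le1\Big\},$$
$$\mathcal R=\min_{a\in[0,1]^d}\Big\{B^2\max_i\lambda_i(1-a_i)^2+\mathcal V(a)\Big\}.\tag{3.3}$$
The function $\mathcal V$ is convex, homogeneous of degree two, and even in each coordinate. It is therefore nondecreasing in each $|a_i|$, so the minimum is attained at Pinsker's weights $a_i=(1-\sqrt{\lambda/\lambda_i})_+$ for some $\lambda$.

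For every bounded $\psi$ with $\mathbb E\psi(\zeta)s(\zeta)=1$,
$$\frac{\|a\|^2}{\mathcal IN}+\frac{4\|a\|_1^2}{\mathcal J^2n^2}\le\mathcal V(a)\le\frac{\|a\|^2\,\mathbb E\psi^2}N+\frac{4\|a\|_1^2\|\psi\|_\infty^2}{n^2}.\tag{3.4}$$
The left side follows from $a_i^2\le\mathcal I\,\mathbb Eg_i^2$ and $\sum_i|g_i|\le(\sum_i\omega_i)^{1/2}$. For the right side, take $g_i=a_i\psi$ and $\omega_i=|a_i|\|a\|_1\|\psi\|_\infty^2$. In particular, $\psi=\operatorname{sign}(s)/\mathcal J$ minimizes the privacy term. When that term dominates, the optimal noise variances are proportional to Pinsker's weights.

To implement (3.3) we discretize the residual. Let $I_l=((l-1)/L,l/L]$ for $1\le l\le L^2$, let $I_{L^2+1}=(L,\infty)$, and let $I_{-l}=-I_l$. Put $\phi_l(t)=\mathbb P(t+\xi/L\in I_l)$ with $\xi\sim N(0,1)$. Then
$$\sum_l\phi_l=1,\qquad\sum_l|\phi_l'|\le L,\qquad\sum_l|\phi_l''|\le L^2.\tag{3.5}$$

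---
**Algorithm 2: One-pass regression with optimized noise**

**Input:** the data, $\epsilon$ and $B$.

1. Obtain features $\tilde x=Wx$ and eigenvalue estimates $\hat\lambda_i$ from Algorithm 3 (Appendix A).
2. Obtain $\theta^0$ from Algorithm 4 (Appendix A). Set $r_j=y_j-\langle\theta^0,\tilde x_j\rangle$.
3. Release the batch average $(\tilde p_l,\hat\kappa_l)_l$ of $(\phi_l(r_j),\phi'_l(r_j))_l$, using the norm bound $2L$. Set $\hat p_l=(\tilde p_l)_++2n^{-1/6}$.
4. Over $(a,c,\omega)$, minimize
$$B^2\max_i\hat\lambda_i(1-a_i)^2+\frac1N\sum_{i,l}\hat p_lc_{il}^2+\frac4{n^2}\sum_i\omega_i$$
subject to the convex constraints, for all $i$ and $l$,
$$a_i=\sum_l\hat\kappa_lc_{il}\in[0,1],\quad c_{i,-l}=-c_{il},\quad|c_{il}|\le\ell a_i,\quad\omega_i\ge\ell^6a_i,\quad\sum_i\frac{c_{il}^2}{\omega_i}\le1 .$$
5. Let $R^2=1+1/\ell$ and $\chi(x)=\mathbb 1\{\max_l\sum_ic_{il}^2\tilde x_i^2/\omega_i\le R^2\}$. On the remaining records, with independent $\xi_i\sim N(0,1)$, compute
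$$\hat\theta_i=a_i\theta_i^0+\frac1{N'}\sum_j\chi(x_j)\tilde x_{ji}\sum_lc_{il}\phi_l(r_j)+\frac{2R\sqrt{\omega_i}}{N'\epsilon}\xi_i .$$
6. Project $\hat\theta$ onto the ball of radius $n$ and output $W^\top\hat\theta$.
---

## 4 MAIN RESULTS

**Theorem 4.1** (Privacy guarantee). Algorithm 1 is $\epsilon$-DP, and Algorithm 2 is $\epsilon$-CDP.

### 4.1 UTILITY AND PRIVACY TRADE-OFFS FOR EVERY SPECTRUM

**Theorem 4.2** (Minimax rate). Fix $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum at most $T$, and fix a noise law. Let $\mathcal P$ contain all problems that satisfy Assumption 2.1 and $\lambda_i(H)\le\lambda_i$ for every $i$.

1. For any noise law and every problem in $\mathcal P$, Algorithm 1 satisfies
$$\mathbb E\,\mathcal E(\hat w)\le CL^{17}(\mathcal R_0+\mathcal T).$$
2. Under Assumption 2.3, every $\epsilon$-CDP algorithm has
$$\mathbb E\,\mathcal E(\hat w)\ge c(\mathcal R_0+\mathcal T)$$
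on some problem in $\mathcal P$ with Gaussian features.

To compare with [POLR], let $\eta$ be its step size. Put $t=1/(N\eta)\le\lambda_1$ and $D=\sum_i\min\{1,\lambda_i/t\}$. Its Corollaries 4.3 and 4.5 have a non-private part of order $t+D/N$. Their private parts contain $D/(N\epsilon^2t)$ and $D^3/(N\epsilon^2)$, respectively. Taking $k=\#\{i:\lambda_i\ge t\}$ in (3.1) gives
$$\mathcal R_0+\mathcal T\le C\Big(t+\frac DN+\frac{D^2}{N^2\epsilon^2}\Big).$$
Since $1\le D\le T/t$, our private part is smaller than both by a factor of order at least $N$, up to logarithms, for every spectrum and step size.

### 4.2 EXACT TRADE-OFFS FOR THE OPTIMIZED NOISE COVARIANCE

Now let $\lambda_i=\lambda_i(H)$ and $\tau_H=\min\{\tau\ge n^{-2}:d_H(\tau)\le n^{2/3}/L^{23}\}$. Note that $\tau_H\le CL^{23}n^{-2/3}$ for every spectrum.

**Theorem 4.3** (Exact constant). Under Assumption 2.3, we have $c\mathcal R_0\le\mathcal R\le C\mathcal R_0$, and the following hold.

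1. If Assumption 2.2 also holds, Algorithm 2 satisfies
$$\mathbb E\,\mathcal E(\hat w)\le(1+o(1))\mathcal R+\tau_H+2\ell^{13}/n^2 .$$
If $H$ is known and Step 1 uses exact whitening, $\tau_H$ can be replaced by $n^{-2}$.
2. Fix the laws of $x$ and $\zeta$, and let $\eta\in(0,1)$. Every $\epsilon$-CDP algorithm, even one that knows both laws, satisfies
$$\sup_{\|w^*\|\le B}\mathbb E\,\mathcal E(\hat w)\ge\max\big\{c\mathcal R_0,\ (1-\eta)\mathcal R-C_\eta(N^{-1}+n^{-2})\big\}.$$

Thus $\mathcal T$ is the price of not knowing $H$. For constant $\epsilon$ it is at most $C\mathcal R_0$. In contrast, take $\lambda_1=1$, $\lambda_i=1/d$ for $i\ge2$, $d\ge N$ and $\epsilon=N^{-1/2}$. Then $\mathcal R_0$ has order $N^{-1}$, while $\mathcal T$ has order $N^{-1/2}$.

**Corollary 4.4** (Specific distributions). Suppose Assumptions 2.2 and 2.3 hold, $d\ge N$ and $N\epsilon\to\infty$. For each spectrum below, the $\epsilon$-CDP minimax risk and the worst-case risk of Algorithm 2 are both $(1+o(1))\mathcal R$.

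1. If $\lambda_i=i^{-r}$ with fixed $r>1$, then
$$\mathcal R\sim\begin{cases}\big((r+1)B^2\big)^{\frac1{r+1}}\Big(\dfrac r{(r+2)\mathcal IN}\Big)^{\frac r{r+1}}&\text{if }\epsilon^2N^{\frac r{r+1}}\to\infty,\\[3mm]\dfrac{r+2}2B^{\frac4{r+2}}\Big(\dfrac{8r}{(r+2)^2\mathcal J^2N^2\epsilon^2}\Big)^{\frac r{r+2}}&\text{if }\epsilon^2N^{\frac r{r+1}}\to0.\end{cases}$$
2. If $\lambda_i=e^{-i}$, then $\mathcal R\sim\log N/(\mathcal IN)$ if $\epsilon^2N/\log N\to\infty$, and $\mathcal R\sim16\log^2n/(\mathcal Jn)^2$ if $\epsilon^2N/\log N\to0$.

In the first regime of each case, this is also the asymptotic minimax risk without privacy.

Table 1: Excess risk for a constant privacy budget.

| Method | Public data | $\lambda_i=i^{-r}$ | $\lambda_i=e^{-i}$ |
|---|---|---|---|
| DP-FTRL-$I$ [POLR] | no | $\widetilde O(N^{-\frac r{1+2r}})$ | $\widetilde O(N^{-1/2})$ |
| DP-FTRL-$\Sigma$ [POLR] | yes | $\widetilde O(N^{-\min\{\frac r{3+r},\frac{2r}{1+3r}\}})$ | $\widetilde O(N^{-2/3})$ |
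| Algorithm 2 (optimal constant) | no | $\Theta(N^{-\frac r{1+r}})$ | $\Theta(N^{-1}\log N)$ |

## 5 CONCLUSION AND FUTURE WORK

We have determined the private minimax rate for every spectrum, and the exact constant for polynomial and exponential decay. Some limitations remain.

- Algorithm 1 is not computationally efficient, and Algorithm 2 is shown to be optimal only when its remainder is negligible.
- The logarithmic exponents are large and have not been optimized.
- Our bounds are worst-case over a ball, like the corollaries of [POLR]. They do not track the alignment of $w^*$ with the eigenvectors.
- The privacy terms of our lower bounds are proved for pure and concentrated DP, and not for general $(\epsilon,\delta)$-DP.

## A ADDITIONAL ALGORITHMS

---
**Algorithm 3: Private whitening**

1. Draw an $m$-sketch with $m=\lfloor n^{2/3}/L^8\rfloor$. Set $\gamma=L^{-7}$ and $P_0=nI$.
2. For $t=1,\dots,L$, put $\bar u=P_{t-1}^{-1/2}u$. Release the batch average of $\bar u\bar u^\top\mathbb 1\{\|\bar u\|^2\le L^2m\}$, using the Frobenius norm. Let $Z_t$ be its symmetrization, and set $P_t=P_{t-1}^{1/2}((Z_t)_++\gamma I)P_{t-1}^{1/2}$.
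3. Let $(\hat\lambda_i,\hat e_i)_{i\le m'}$ be the eigenpairs of $P_L$ with $\hat\lambda_i>n^{-3}$, and put $\hat\lambda_{m'+1}=0$. Return these eigenvalues and the matrix $W$ with rows $\hat\lambda_i^{-1/2}\hat e_i^\top\Phi$.
---
**Algorithm 4: Warm start**

1. Let $k\in\{0,\dots,m'\}$ minimize $\hat\lambda_{k+1}+k/N+k^2/n^2$. Let $\bar x$ be $\tilde x$ with its coordinates beyond $k$ set to zero.
2. Start from $\theta=0$. Repeat $L$ times: release the batch average of
$$\bar x\,\mathbb 1\{\|\bar x\|^2\le L^2k\}\operatorname{clip}_{[-L,L]}(y-\langle\theta,\tilde x\rangle)$$
and add it to $\theta$. Return the final value as $\theta^0$.
---

## B PROOFS

We use the following standard facts (Vershynin, 2018).

- **(T1)** For any matrix $A$, $\mathbb P(\|Ax\|^2>t\,\mathbb E\|Ax\|^2)\le2e^{-ct}$. Every linear form $X$ in $x$ satisfies $\|X\|_{L^4}\le C\|X\|_{L^2}$ and $\mathbb P(|X|\ge\|X\|_{L^2}/2)\ge c$.
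- **(T2)** If $Ax$ has covariance $\Sigma\preceq I$ and $q\ge\operatorname{tr}\Sigma+L^2$, its sample second moment from $q$ copies is w.o.p. within $C\sqrt{(\operatorname{tr}\Sigma+L^2)/q}$ of $\Sigma$ in operator norm.
- **(T3)** An average of $q$ i.i.d. vectors of norm at most $R$ is w.o.p. within $CRL/\sqrt q$ of its mean. For positive semidefinite matrices of size at most $n$, norm at most $R\le q/L^2$ and mean $\preceq I$, the bound is $CL\sqrt{R/q}$.
- **(T4)** Under Assumption 2.2, $\mathbb P(z^\top Az>\operatorname{tr}A+t)\le2\exp(-c\min\{t^2/\|A\|_F^2,t/\|A\|\})$.

Facts (T1) and (T2) also apply to Gaussian vectors.

Taking $k=\lceil\sqrt n\rceil$ gives $\mathcal R_0\le Cn^{-1/2}$. Hence a minimizer in (3.1) satisfies $k\le Cn^{3/4}$.

Both algorithms always have $\|\hat w\|_H^2\le n^5\|K\|$, and $\mathbb E\|K\|^2\le3T^2$. By Cauchy–Schwarz, the failure of a w.o.p. event contributes $o(n^{-2})$ to the expected risk. We may therefore work on such events.

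### B.1 PROOFS OF PRIVACY GUARANTEES

*Proof of Theorem 4.1.* Fix the sketch, which does not depend on the data.

In Algorithm 1, a record of batch $t$ affects only the $t$th transition. It changes (3.2) by a factor $e^{\pm\epsilon/8}$, so it changes the normalized transition, and hence $\pi$, by $e^{\pm\epsilon/4}$. The unnormalized measure in Step 4 then changes by $e^{\pm\epsilon/2}$, and the output law by $e^{\pm\epsilon}$. Any other record changes $U$ by at most $2$, and so changes the output law by $e^{\pm4\beta}$.

In Algorithm 2, each record enters one Gaussian mechanism, whose parameters depend only on earlier releases. It suffices to check that each mechanism is $\epsilon$-CDP. This holds by construction except in Step 5. There, by convexity and (3.5), each summand has norm at most $R$ after coordinate $i$ is divided by $\sqrt{\omega_i}$. The sensitivity in these coordinates is therefore at most $2R/N'$. ∎

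### B.2 PROOF OF THE UPPER BOUND IN THEOREM 4.2

**Lemma B.1** (Sketch). Let $\gamma\le1/2$ and $d_H(\tau)+L^2=o(\gamma^2m)$. Then w.o.p. $\lambda_i(K)\le(1+\gamma)\lambda_i(H)+\gamma\tau$ for all $i$, and there is $v^*$ with
$$\|v^*\|^2\le B^2/(1-\gamma),\qquad\mathcal E(\Phi^\top v^*)\le2\gamma\tau B^2 .$$

*Proof.* Let $G=H^{1/2}\Phi^\top\Phi H^{1/2}$, which has the same nonzero eigenvalues as $K$. Applying (T2) with $\Sigma=H(H+\tau I)^{-1}$ gives $\pm(G-H)\preceq\gamma(H+\tau I)$. This proves the first claim.

It also gives $(1-\gamma)H\preceq AA^\top$ for $A=[H^{1/2}\Phi^\top,\sqrt{\gamma\tau}I]$. Comparing the two ellipsoids, we can write $H^{1/2}w^*=H^{1/2}\Phi^\top v^*+\sqrt{\gamma\tau}\,q$ with $\|v^*\|^2+\|q\|^2\le B^2/(1-\gamma)$. ∎

If Algorithm 1 stops in Step 1, its risk is at most $B^2\lambda_1\le B^2(\mathcal R_0+\mathcal T)$. Otherwise, $\frac1n\sum_{i>k}\lambda_i\le\lambda_{k+1}+\mathcal T$ and $n^{-2}\le\mathcal R_0$, so
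$$\delta_*^2\le CL^{17}(\mathcal R_0+\mathcal T)=o(1).\tag{B.1}$$
Also $d_H(\tau)\le k+m/L=o(m)$. Fix a sketch satisfying Lemma B.1 with $\gamma=1/2$. Then $\|K\|\le C$, $\lambda_{k+1}(K)\le\mu/8$ and $\|v^*\|\le2B$.

By (T2), the sample second moment $\hat K_t$ of $u$ on batch $t$ satisfies, w.o.p.,
$$\pm(\hat K_t-K)\preceq CL^{-4}K.\tag{B.2}$$
Replacing each minimum in (3.2) by its second argument gives the Gaussian transition
$$N\big(F_tv_{t-1},\ \sigma_t^2\mu(\hat K_t+\mu I)^{-1}\big),\qquad F_t=I-\mu(\hat K_t+\mu I)^{-1}.\tag{B.3}$$

**Lemma B.2** (Truncation is inactive). Fix $v_{t-1}$ with $\|v_{t-1}\|^2\le CL^4m\sigma_t^2$. The total variation distance between (3.2) and (B.3), averaged over batch $t$, is at most $Ce^{-cL^2}$.

*Proof.* Write both laws as reweightings of $N(0,\sigma_t^2I)$, with normalizers $Z$ and $Z_G$. Truncation only increases the weight. Hence, on (B.2),
$$Z\ge Z_G\ge\det(I+\hat K_t/\mu)^{-1/2}e^{-\|v_{t-1}\|^2/(2\sigma_t^2)}\ge e^{-CL^4m}\ge e^{-Cn/L^6}.$$

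Call $v$ *near* if $\|v-v_{t-1}\|_K\le h_t/L$. If $v$ is not near, each minimum in (3.2) has mean at least $c/L^2$ by (T1). Its expected weight is then at most $e^{-c\epsilon b/L^2}\le e^{-cn/L^4}$. By Fubini's theorem and the bound on $Z$, a draw $v$ from (3.2) is near w.o.p.

Let
$$X=\frac\epsilon8\sum_j\big(\langle v-v_{t-1},u_j\rangle^2/h_t^2-1\big)_+ .$$
The density of (B.3) is at least $e^{-X}$ times that of (3.2). The average distance is therefore at most
$$\mathbb E\min\{1,X\}\le\mathbb P(v\text{ not near})+\mathbb E[X\mathbb 1\{v\text{ near}\}].$$
In the $j$th term of $X$, draw $v$ from the batch in which $u_j$ is replaced by an independent copy. By Section B.1, this changes the expectation by a factor of at most $e^{\epsilon/4}$. Now $v$ is independent of $u_j$, so (T1) bounds the expected term on the near event by $Ce^{-cL^2}$. The total is at most $C\epsilon be^{-cL^2}$, and $\epsilon b\le n$. ∎

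**Lemma B.3** (Prior mass). Let $\mathcal G=\{v:\mathcal E(\Phi^\top v)\le\delta_*^2\}$. Then w.o.p. $\pi(\mathcal G)\ge e^{-CkL}$.

*Proof.* Let $\Pi$ project onto the $k$ leading eigenvectors of $K$, and let $A=\{\|\Pi(v_0-v^*)\|\le1/n\}$. On this ball, the density of $\Pi v_0$ is at least $(k/2\pi)^{k/2}e^{-Ck}$. The ball has volume at least $(2/(n\sqrt k))^k$, so $\mathbb P(A)\ge e^{-CkL}$.

Condition on $A$, which is independent of the batches. First run the Gaussian chain (B.3), on the event (B.2). Write $K_\mu=K+\mu I$ and $\xi_0=(I-\Pi)v_0$. Then
$$v_t=F_t\cdots F_1\Pi v_0+\Xi_t,\qquad\Xi_t=\sum_{p=0}^tF_t\cdots F_{p+1}\xi_p .$$
Given the data, the $\xi_p$ are independent centered Gaussians with covariance $\preceq2\sigma_p^2\mu K_\mu^{-1}$.

*Noise.* By (B.2), the matrix $K_\mu^{1/2}F_tK_\mu^{-1/2}$ is within $1/L$ of $KK_\mu^{-1}$ in operator norm. Its norm is thus at most $1+1/L$, and its $(k+1)$th singular value is at most $1/4$. A product of $q\le L$ such matrices has norm at most $e$ and $(qk+1)$th singular value at most $4^{-q}$. Its squared Frobenius norm is at most $e^2Lk+16^{-q}m$.

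Since $\sigma_p^2\le\min\{1/k,4^{t-p}\sigma_t^2\}$,
$$\mu^{-1}\mathbb E\|\Xi_t\|_{K_\mu}^2\le\sum_{p\le t}2\sigma_p^2\big(e^2Lk+16^{p-t}m\big)\le C(L^2+m\sigma_t^2).$$
As $m\sigma_t^2\ge1$, (T1) gives $\|\Xi_t\|^2+\|\Xi_t\|_K^2/\mu\le CL^4m\sigma_t^2$ w.o.p.

*Signal.* We have $\|F_t\|\le1$ and $\|(I-F_t)v\|_K^2\le2\mu\|v\|^2$. So $F_t\cdots F_1\Pi v_0$ has norm at most $C$, and by telescoping it is within $CL\sqrt\mu$ of $\Pi v_0$ in the $K$-norm. On $A$ we also have $\|\Pi v_0-v^*\|_K\le C\sqrt\mu$.

Thus, w.o.p., $\|v_t\|^2\le CL^4m\sigma_t^2$ for every $t$. Since $m\sigma_L^2=1$, we also get $\|v_L\|\le n$ and $\|v_L-v^*\|_K\le CL^2\sqrt\mu$, so $v_L\in\mathcal G$.

Batch $t$ is independent of $v_{t-1}$, and $\sigma_{t-1}^2\le4\sigma_t^2$. By Lemma B.2 we can couple the true and Gaussian chains step by step so that they agree w.o.p. Markov's inequality now shows that, w.o.p. over the batches, $\pi(\mathcal G)\ge\mathbb P(A)/2$. ∎

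*Proof of Theorem 4.2(1).* Let $\Gamma=\beta N'\delta_*\ge cL^3k$. Condition on a prior with $\pi(\mathcal G)\ge e^{-\Gamma}$, and let $\pi_{\mathcal G}$ be $\pi$ conditioned on $\mathcal G$.

Put $\Delta_v=\langle w^*-\Phi^\top v,x\rangle$ and $h(t)=\mathbb E\tanh(\zeta+t)$. The function $h$ is odd and 1-Lipschitz, and it has a positive continuous derivative. Hence $|h(t)|\ge c\min\{|t|,1\}$. Moreover,
$$\mathbb EU(v,v')=N'\,\mathbb E[\operatorname{sign}(\Delta_v-\Delta_{v'})h(\Delta_v)].$$
If $v\in\mathcal G$, this is at most $N'\delta_*$.

Call $v$ *bad* if $\|\Delta_v\|_{L^2}>C_1\delta_*$, where $C_1$ is a large constant. For bad $v$ and $v'\in\mathcal G$, (T1) and $\delta_*=o(1)$ give
$$\mathbb EU(v,v')\ge N'\big(\mathbb E|h(\Delta_v-\Delta_{v'})|-\delta_*\big)\ge8N'\delta_* .$$
Since $\beta^2N'\le\Gamma$, Hoeffding's lemma yields $\mathbb Ee^{\beta U}\le e^{2\Gamma}$ in the first case and $\mathbb Ee^{-\beta U}\le e^{-7\Gamma}$ in the second.

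Let $Y(v)=1/\int e^{\beta U(v,v')}\pi(dv')$. Jensen's inequality gives
$$Y(v)\le e^\Gamma\!\int e^{-\beta U(v,v')}\pi_{\mathcal G}(dv'),\qquad\int Y\,d\pi\ge\frac{e^{-\Gamma}}{\iint e^{\beta U(v,v')}\pi_{\mathcal G}(dv)\pi(dv')}.$$
By Markov's inequality, with probability at least $1-2e^{-\Gamma}$ we have both $\int_{\rm bad}Y\,d\pi\le e^{-5\Gamma}$ and $\int Y\,d\pi\ge e^{-4\Gamma}$. So $\hat v$ is bad with probability at most $3e^{-\Gamma}$, and (B.1) completes the proof. ∎

### B.3 PROOF OF THE UPPER BOUND IN THEOREM 4.3

Taking $a_i=\mathbb 1\{i\le k\}$ in (3.3) and using (3.4) gives $\mathcal R\le C\mathcal R_0$. Conversely, for any $a$, let $\lambda=\max_i\lambda_i(1-a_i)^2$ and $k=\#\{i:\lambda_i>4\lambda\}$. Then $a_i\ge1/2$ for $i\le k$ and $\lambda_{k+1}\le4\lambda$, so $\mathcal R\ge c\mathcal R_0$.

In the rest of this section, $\gamma=L^{-7}$, $\tau=\tau_H$ and $\bar{\mathcal R}=\mathcal R_0+\tau$. Thus $n^{-2}\le\bar{\mathcal R}\le Cn^{-1/2}$.

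**Lemma B.4** (Features). W.o.p., Algorithm 3 gives
$$(1-5\gamma)I\preceq\mathbb E\tilde x\tilde x^\top\preceq I,\qquad\hat\lambda_i\le(1+6\gamma)\lambda_i+3\gamma\tau,$$
and there is $\theta^*$ with $\sum_i\theta_i^{*2}/\hat\lambda_i\le B^2/(1-\gamma)$ and $\mathcal E(W^\top\theta^*)\le C\gamma\tau$.

*Proof.* Lemma B.1 applies by the definition of $\tau_H$, and it gives $K\preceq P_0$.

Suppose $K\preceq P_{t-1}$, and let $M=P_{t-1}^{-1/2}KP_{t-1}^{-1/2}\preceq I$. In $Z_t$, the truncation bias is at most $Ce^{-cL^2}$ by (T1). The sampling error is at most $CL^2\sqrt{m/b}$ by (T3). The Gaussian noise has norm at most $C\sqrt m\,L^2m/(b\epsilon)\le CL^{-8}$ w.o.p.

Thus $\|Z_t-M\|\le\gamma$, which gives $K\preceq P_t\preceq K+3\gamma P_{t-1}$. After $L$ steps,
$$K\preceq P_L\preceq(1+4\gamma)K+\gamma n^{-3}I .$$
The displayed claims follow from this and Lemma B.1.

Finally, take $\theta_i^*=\hat\lambda_i^{1/2}\langle\hat e_i,v^*\rangle$. The discarded part of $v^*$ has squared $K$-norm at most $n^{-3}\|v^*\|^2$. ∎

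If $H$ is known, exact whitening of its eigenvalues above $n^{-3}$ satisfies this lemma with $\tau=n^{-2}$. The argument below uses nothing else about $W$.

Let $\Delta_\theta=\langle w^*,x\rangle-\langle\theta,\tilde x\rangle$. Lemma B.4 implies $\|\mathbb E\tilde xY\|\le\|Y\|_{L^2}$ for every scalar $Y$, and
$$\|\Delta_\theta\|_{L^2}\le\|\theta-\theta^*\|+C\sqrt{\gamma\tau},\qquad\|\mathbb E\tilde x\Delta_\theta-(\theta^*-\theta)\|\le5\gamma\|\theta-\theta^*\|+C\sqrt{\gamma\tau}.\tag{B.4}$$

**Lemma B.5** (Warm start). W.o.p.,
$$\delta_0:=\|\theta^0-\theta^*\|+\|\Delta_{\theta^0}\|_{L^2}\le CL^5\bar{\mathcal R}^{1/2}\le n^{-1/5}.$$

*Proof.* The chosen $k$ satisfies $\hat\lambda_{k+1}+k/N+k^2/n^2\le C\bar{\mathcal R}$. The coordinates of $\theta^*$ beyond $k$ therefore have norm at most $C\bar{\mathcal R}^{1/2}$.

Let $h(t)=\mathbb E\operatorname{clip}_{[-L,L]}(\zeta+t)$. Treating $|t|\le L/2$ and $|t|>L/2$ separately gives
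$$|h(t)-h(0)-t|\le|t|\,\mathbb P(|\zeta|\ge L/2)+2t^2/L .$$
Since $\mathbb E\bar x=0$, the mean of an update differs from $\mathbb E\bar x\Delta_\theta$ by at most
$$o(1)\|\Delta_\theta\|_{L^2}+C\|\Delta_\theta\|_{L^2}^2/L+Ce^{-cL^2}.$$
By (T1) and (T3), the random part of the update is w.o.p. at most $CL^5(\sqrt{k/N}+k/n)$.

With (B.4), the distance $\rho_t$ to $\theta^*$ after $t$ steps obeys
$$\rho_{t+1}\le(o(1)+C\rho_t/L)\rho_t+CL^5\bar{\mathcal R}^{1/2}.$$
As $\rho_0\le C$, induction shows that the factor multiplying $\rho_t$ is always at most $1/3$. The claim follows from $3^{-L}\le1/n\le\bar{\mathcal R}^{1/2}$. ∎

Let $p_l=\mathbb E\phi_l(\zeta)$ and $\kappa_l=\mathbb E\phi_l'(\zeta)=\mathbb E\phi_l(\zeta)s(\zeta)$. By (3.5), the estimates in Step 3 have bias at most $L^2\delta_0$. Their random errors are at most $CL^4n^{-1/2}$ w.o.p. Hence
$$|\hat\kappa_l-\kappa_l|\le n^{-1/6},\qquad n^{-1/6}\le\hat p_l-p_l\le3n^{-1/6}.\tag{B.5}$$

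**Lemma B.6** (Value of the program). On these events, the minimum in Step 4 satisfies
$$\mathrm{OPT}\le(1+o(1))\mathcal R+o(\tau)+\ell^{13}/n^2 .$$

*Proof.* Let $a$ attain $\mathcal R$, and keep its first $m'$ coordinates. By Lemma B.4,
$$\max_i\hat\lambda_i(1-a_i)^2\le(1+6\gamma)\max_i\lambda_i(1-a_i)^2+3\gamma\tau .$$
Take $(g,\omega)$ feasible for $\mathcal V(a)$. Since $s$ is odd, we may replace each $g_i$ by its odd part. We may also take $g_i=0$ when $a_i=0$. Fix $M\ge1+1/\mathcal J$.

*Step 1: make $\|g_i\|_{L^2}\le Ma_i$.* Let $\Omega$ be the set of indices that violate this bound. By Cauchy–Schwarz,
$$A:=\sum_{i\in\Omega}a_i\le M^{-1}\Big(\sum_i\omega_i\Big)^{1/2}.$$
On $\Omega$, replace $g_i$ by $a_i\operatorname{sign}(s)/\mathcal J$ and $\omega_i$ by $Ma_iA/\mathcal J^2$. No $L^2$ norm increases. These indices now contribute at most $1/M$ to the constraint, and at most $\sum_i\omega_i/(M\mathcal J^2)$ to the sum of the $\omega_i$. Multiplying all $\omega_i$ by $1+1/M$ restores feasibility. The cost has grown by a factor of at most $1+C/M$.

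*Step 2: discretize.* Let $\bar g_i$ be $g_i$ clipped at $\pm\ell a_i/2$, and put $c_{il}=\mathbb E[\bar g_i\phi_l]/p_l$. This is odd in $l$. By Jensen's inequality,
$$\sum_lp_lc_{il}^2\le\mathbb Eg_i^2,\qquad\sum_ic_{il}^2/\omega_i\le1 .$$
Also $\sum_l\kappa_lc_{il}=\mathbb E[\bar g_i\,\mathsf Qs]$, where $\mathsf Qs=\sum_l\phi_l\,\mathbb E[s\phi_l]/p_l$.

We claim that $\|\mathsf Qs-s\|_{L^2}\to0$. Write $\mathsf Qs(\zeta)=\mathbb E[s(\zeta')\mid\zeta]$, where $\zeta'$ is a conditionally independent copy of $\zeta$ given the interval containing $\zeta+\xi/L$. So $\mathsf Q$ is a contraction of $L^2$, and $\zeta'-\zeta\to0$ in probability. The claim holds for bounded Lipschitz functions, and hence for $s$ by density.

Clipping occurs with probability at most $4M^2/\ell^2$. Therefore
$$\Big|\sum_l\kappa_lc_{il}-a_i\Big|\le Ma_i\Big(\|\mathsf Qs-s\|_{L^2}+\sup_{\mathbb P(E)\le4M^2/\ell^2}\|s\mathbb 1_E\|_{L^2}\Big)=o(1)\,a_i,$$
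uniformly in $i$.

*Step 3: use the estimates.* By (B.5), the last bound also holds with $\hat\kappa_l$. Rescale each row of $c$ by $1+o(1)$ so that $\sum_l\hat\kappa_lc_{il}=a_i$. Multiply each $\omega_i$ by $1+o(1)$ and add $\ell^6a_i$. All constraints of Step 4 now hold.

Using $\hat p_l$ in place of $p_l$ costs $o(1)\|a\|^2/N$. The added variances cost
$$\frac{4\ell^6\|a\|_1}{n^2}\le\frac{4\|a\|_1^2}{\ell n^2}+\frac{\ell^{13}}{n^2}.$$
By (3.4), these two costs total at most $o(1)\mathcal V(a)+\ell^{13}/n^2$. Since $M$ is arbitrary, the lemma follows. ∎

*Proof of Theorem 4.3(1).* Condition on Steps 1–4, and write $\Delta=\Delta_{\theta^0}$.

*Discarded records.* For each $l$, the weights $c_{il}^2/\omega_i$ sum to at most $1$, and each is at most $\ell^{-4}$. So $\sum_ic_{il}^2\tilde x_i^2/\omega_i=z^\top Az$, where $\operatorname{tr}A\le1$ and $\|A\|,\|A\|_F^2\le\ell^{-4}$. By (T4) and a union bound, $\mathbb P(\chi=0)\le CL^2e^{-c\ell^2}\le\gamma^4$.

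*Variance.* By (3.5), (T1) and (B.5),
$$\mathbb E\tilde x_i^2\phi_l(\zeta+\Delta)\le p_l+CL\delta_0\le\hat p_l .$$
Jensen's inequality then gives
$$\operatorname{tr}\operatorname{Cov}\hat\theta\le(1+o(1))\Big(\frac1N\sum_{i,l}\hat p_lc_{il}^2+\frac4{n^2}\sum_i\omega_i\Big).$$

*Mean.* Let $h_l(t)=\mathbb E\phi_l(\zeta+t)-p_l$, so that $|h_l(t)-\kappa_lt|\le L^2t^2/2$. Define the vectors
$$\beta_l=\mathbb E[\chi\tilde xh_l(\Delta)]-\hat\kappa_l(\theta^*-\theta^0).$$
Oddness gives $\sum_lc_{il}p_l=0$. Consequently $\mathbb E\hat\theta_i=a_i\theta_i^*+\sum_lc_{il}\beta_{li}$.

Using (B.4), (B.5) and $\|(1-\chi)\Delta\|_{L^2}\le C\gamma\delta_0$,
$$\|\beta_l\|\le CL^2\delta_0^2+C|\kappa_l|(\gamma\delta_0+\sqrt{\gamma\tau})+n^{-1/6}\delta_0 .$$
There are $O(L^2)$ indices $l$, and $\sum_l|\kappa_l|\le L$. By Lemma B.5, the vector $(\sum_lc_{il}\beta_{li})_i$ has norm at most $\ell\sum_l\|\beta_l\|=o(\bar{\mathcal R}^{1/2})$. Also,
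$$\sum_i(1-a_i)^2\theta_i^{*2}\le\frac{B^2}{1-\gamma}\max_i\hat\lambda_i(1-a_i)^2 .$$

Combining the mean and variance gives $\mathbb E\|\hat\theta-\theta^*\|^2\le(1+o(1))\mathrm{OPT}+o(\bar{\mathcal R})$. The projection in Step 6 only reduces this error. Lemma B.4 transfers the bound to $\mathcal E(\hat w)$. Lemma B.6 and $\mathcal R_0\le C\mathcal R$ finish the proof. ∎

### B.4 PROOFS OF LOWER BOUNDS

**Lemma B.7.** Let $\epsilon\le1/8$, and let $P,P',Q$ be the output laws of an $\epsilon$-CDP mechanism on three pairwise adjacent datasets. For every bounded $X$,
$$(\mathbb E_PX-\mathbb E_{P'}X)^2\le(1+C\epsilon)\epsilon^2\operatorname{Var}_QX .$$

*Proof.* Put $Z=\log(dP/dP')$ and $Y=\log(dQ/dP')$, and take expectations under $P'$. By Cauchy–Schwarz, it suffices to bound
$$\int\frac{(dP-dP')^2}{dQ}=\mathbb E(e^Z-1)^2e^{-Y}\le(e^{\epsilon^2}-1)+\|e^Z-1\|_{L^4}^2\|e^{-Y}-1\|_{L^2}.$$
The Rényi bounds in both directions give $\mathbb Ee^{\pm Z/\epsilon}\le e$. Since $(e^{\pm Z}-1)^4\le Z^4e^{4|Z|}\le C\epsilon^4e^{|Z|/\epsilon}$, we get $\|e^{\pm Z}-1\|_{L^4}\le C\epsilon$. The same holds for $Y$, so the right side is at most $\epsilon^2+C\epsilon^3$. ∎

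Work in the eigenbasis of $H$, and ignore zero eigenvalues. Put $\theta_i=\sqrt{\lambda_i}w_i^*$ and $z_i=x_i/\sqrt{\lambda_i}$, so that $\mathcal E=\|\hat\theta-\theta\|^2$. Let $\mathcal V_0(a)=\|a\|^2/(\mathcal IN)$.

**Lemma B.8** (A private van Trees inequality). Give some coordinates of $\theta$ a compactly supported Lipschitz density $\varpi$, with $Q_i=\mathbb E(\partial_i\log\varpi)^2<\infty$, and set the other coordinates to zero. Then
$$\mathbb E\|\hat\theta-\theta\|^2\ge\min_a\Big\{\sum_i\frac{(1-a_i)^2}{Q_i}+\mathcal V'(a)\Big\}.$$
Here $\mathcal V'=\mathcal V_0$ is valid for every algorithm, and $\mathcal V'=\mathcal V/(1+C\epsilon)$ is valid for $\epsilon$-CDP algorithms with $\epsilon\le1/8$.

*Proof.* By projection, we may assume that $\hat\theta$ is bounded. For the dataset $S$, let $\bar\theta(S)=\mathbb E[\hat\theta\mid S]$ and $V_i=\mathbb E\operatorname{Var}(\hat\theta_i\mid S)$. The risk is at least $\sum_i\mathbb E(\bar\theta_i-\theta_i)^2+\sum_iV_i$.

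Let $S^{j,t}$ be $S$ with record $j$ replaced by $(x',\langle w^*,x'\rangle+t)$, where $x'$ is a fresh feature vector. Define
$$g_i(t)=\frac12\sum_j\mathbb E\big[z_i'\big(\bar\theta_i(S^{j,t})-\bar\theta_i(S^{j,-t})\big)\big],\qquad a_i=\mathbb Eg_i(\zeta)s(\zeta).$$
By the symmetry of $\zeta$, every odd $\psi\in L^2$ satisfies
$$\mathbb E\Big[(\bar\theta_i-\theta_i)\sum_jz_{ji}\psi(\zeta_j)\Big]=\mathbb Eg_i(\zeta)\psi(\zeta).\tag{B.6}$$

Integrating by parts in $\theta_i$, with the data fixed, gives
$$\mathbb E\Big[(\bar\theta_i-\theta_i)\Big(\partial_i\log\varpi+\sum_jz_{ji}s(\zeta_j)\Big)\Big]=1 .$$
By (B.6), $\mathbb E[(\bar\theta_i-\theta_i)\partial_i\log\varpi]=1-a_i$.

The variables $\partial_i\log\varpi$ and $\sum_jz_{ji}g_i(\zeta_j)$ are orthogonal, with second moments $Q_i$ and $N\mathbb Eg_i^2$. Bessel's inequality and (B.6) give
$$\mathbb E(\bar\theta_i-\theta_i)^2\ge(1-a_i)^2/Q_i+\mathbb Eg_i^2/N .$$
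Since $\mathbb Eg_i^2\ge a_i^2/\mathcal I$, this proves the claim for $\mathcal V_0$.

For the private claim, fix a vector $h$. Apply Lemma B.7 to the datasets $S^{j,t},S^{j,-t},S$ and to $X=\sum_ih_iz_i'\hat\theta_i$. Since $z'$ is isotropic and independent of $S$, averaging gives
$$\Big(\sum_ih_ig_i(t)\Big)^2\le\sum_ih_i^2\omega_i,\qquad\omega_i=(1+C\epsilon)n^2V_i/4 .$$
This holds for all $h$ and $t$, so $(g,\omega)$ is feasible for $\mathcal V(a)$. ∎

*Proof of Theorem 4.3(2).* We prove the two bounds separately.

*The rate.* Give $w^*_1,\dots,w^*_k$ independent squared-cosine densities on $[-B/\sqrt k,B/\sqrt k]$. Then $1/Q_i\ge c\lambda_k/k$. In Lemma B.8, either $\sum_i(1-a_i)^2\ge k/4$, or both $\|a\|_1\ge k/2$ and $\|a\|^2\ge k/4$. By (3.4), the risk is at least
$$c\min\{\lambda_k,\ k/N+k^2/n^2\}.$$
For $\epsilon>1/8$, this follows from the bound with $\mathcal V_0$, because $k^2/n^2\le64(k/N)^2$ and $\lambda_k\le T$.

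Let $k_0$ be the largest $k$ with $\lambda_k\ge k/N+k^2/n^2$, or $0$ if there is none. Using $k=k_0$ and $k=k_0+1$ gives the bound $c\mathcal R_0$.

*The constant.* We may assume $\eta\le1/4$. Let $q=\lceil\eta^{-4}\rceil$, and take any $p$ with $0<p_i\le B^2/q$ and $\sum_ip_i\le B^2$. For a standard Gaussian vector $\xi$, the function $F=B^{-1}(\sum_ip_i\xi_i^2)^{1/2}$ is $q^{-1/2}$-Lipschitz. Its mean is at most $1$, and its variance is at most $1/q$ by the Poincaré inequality.

Reweight the law of $\xi$ by $\Psi^2$, where $\Psi=\min\{1,(1+2\eta-F)_+/\eta\}$. The normalizer is at least $1-\eta^2$. The Fisher information in coordinate $i$ is therefore at most
$$\frac{\mathbb E(2\partial_i\Psi-\xi_i\Psi)^2}{1-\eta^2}\le\frac{(1+2\eta)^2}{1-\eta^2}.$$
Set $w_i^*=\sqrt{p_i}\,\xi_i/(1+2\eta)$. This prior is supported on $\|w^*\|\le B$, and $1/Q_i\ge(1-C\eta)\lambda_ip_i$.

By Lemma B.8, continuity in $p$ and the minimax theorem, the worst-case risk is at least
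$$(1-C\eta)\min_{a\in[0,1]^d}\max_p\Big\{\sum_ip_i\lambda_i(1-a_i)^2+\mathcal V'(a)\Big\}.$$
Given $a$, form $a'$ by setting to $1$ the $\min\{q,d\}$ coordinates with the largest $\lambda_i(1-a_i)^2$. The maximum of the sum over $p$ is at least $B^2\max_i\lambda_i(1-a_i')^2$. Convexity, homogeneity and (3.4) give
$$\mathcal V'(a')\le(1+\eta)\mathcal V'(a)+C_\eta(N^{-1}+n^{-2}).$$
If $\epsilon\le\eta/2$, the choice $\mathcal V'=\mathcal V/(1+C\epsilon)$ proves the claim, after rescaling $\eta$.

With $\mathcal V'=\mathcal V_0$, the same argument shows that every algorithm has worst-case risk at least
$$(1-C\eta)\mathcal R_{\rm np}-C_\eta/N,\tag{B.7}$$
where $\mathcal R_{\rm np}$ is (3.3) with $\mathcal V_0$ in place of $\mathcal V$.

It remains to compare $\mathcal R$ with $\mathcal R_{\rm np}$ when $\epsilon>\eta/2$. Take a minimizer $a$ for $\mathcal R_{\rm np}$, and set to zero the coordinates with $\lambda_i\le M/N$. This adds at most $B^2M/N$ to the bias term and ensures $\|a\|_1^2\le TN\|a\|^2/M$. Choose a bounded $\psi$ in (3.4) with $\mathbb E\psi^2\le(1+\eta)/\mathcal I$, and then choose $M$ large in terms of $\eta$. We obtain $\mathcal R\le(1+2\eta)\mathcal R_{\rm np}+C_\eta/N$, as required. ∎

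*Proof of Theorem 4.2(2).* Theorem 4.3(2), applied to Gaussian features, gives the bound $c\mathcal R_0$.

Let $D$ be the diagonal matrix of the positive $\lambda_i$ with $i>n$. Since the minimizer in (3.1) is at most $n$, we have $\|D\|\le\mathcal R_0$. We may therefore assume that $\lambda:=\mathcal T/2\ge C_0\|D\|$ for a large constant $C_0$.

On the coordinates of $D$, let $e_i=t_i\sqrt{D_{ii}/\operatorname{tr}D}$, with independent $t_i$ uniform on $[-1,1]$. Then $\|e\|\le1$ and $\mathbb E\|e\|^2=1/3$. Take
$$w^*=Be,\qquad x=\sqrt\lambda\,\xi e+D^{1/2}g,$$
where $\xi$ and $g$ are independent standard Gaussians. The covariance $H=\lambda ee^\top+D$ has $\lambda_1(H)\le2\lambda\le\lambda_1$. By interlacing, $\lambda_i(H)\le\lambda_i$ for $i\ge2$. So this problem belongs to $\mathcal P$.

The score of the augmented record $(\xi,x,y)$ with respect to $e$ is
$$Y=\sqrt\lambda\,\xi D^{-1/2}g+Bx\,s(\zeta).$$
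It has mean zero and covariance $\lambda D^{-1}+B^2\mathcal IH\preceq C\lambda D^{-1}$.

Suppose the Bayes risk is $\alpha^2\lambda<\infty$. For uniform $t$, integration by parts gives $\mathbb E[tF(t)]=\frac12\mathbb E[(1-t^2)F'(t)]$. Applying this in each coordinate,
$$\mathbb E\langle\hat w,e\rangle=\sum_j\mathbb E\langle\hat w,\Omega Y_j\rangle,\qquad\Omega=\operatorname{diag}\Big(\frac{(1-t_i^2)D_{ii}}{2\operatorname{tr}D}\Big).$$

If record $j$ is replaced by an independent copy when computing $\hat w$, then $\langle\hat w,\Omega Y_j\rangle$ has mean zero. Its second moment is at most $C\lambda\,\mathbb E\|\hat w\|_D^2/(\operatorname{tr}D)^2$. Adjacent output laws have $\chi^2$-divergence at most $e^{\epsilon^2}-1\le2\epsilon^2$. By Cauchy–Schwarz and $\operatorname{tr}D\ge n\lambda$,
$$\mathbb E\langle\hat w,e\rangle\le\frac{CN\epsilon\sqrt\lambda}{\operatorname{tr}D}\big(\mathbb E\|\hat w\|_D^2\big)^{1/2}\le C\big(\mathbb E\|\hat w\|_D^2/\lambda\big)^{1/2}.$$

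On the other hand, $\mathcal E(\hat w)=\lambda\langle\hat w-Be,e\rangle^2+\|\hat w-Be\|_D^2$. So the left side is at least $B/3-\alpha$, and the right side is at most $C(\alpha+B/\sqrt{C_0})$. For large $C_0$, this forces $\alpha\ge c$. ∎

### B.5 PROOF OF COROLLARY 4.4

*Polynomial decay.* Here $\mathcal R_0$ has order $N^{-r/(r+1)}+n^{-2r/(r+2)}$. Since $d_H(\tau)\le C_r\tau^{-1/r}$,
$$\tau_H\le n^{-2}+C_rL^{23r}n^{-2r/3}.$$
As $r>1$, we have $2r/3>2r/(r+2)$. All remainders in Theorem 4.3 are therefore $o(\mathcal R)$.

For Pinsker's weights with $\lambda=k^{-r}$ and $k\to\infty$, Riemann sums give
$$\|a\|_1\sim\frac{kr}{r+2},\qquad\|a\|^2\sim\frac{kr^2}{(r+1)(r+2)}.$$
Keep one term of the lower bound in (3.4), add $B^2k^{-r}$, and minimize over $k$. This gives the two stated expressions as lower bounds on $\mathcal R$. The minimizers have orders $N^{1/(r+1)}$ and $n^{2/(r+2)}$.

At these minimizers, the ratio of the privacy term to the sampling term has order $k/(N\epsilon^2)$. It tends to $0$ in the first regime and to $\infty$ in the second. The upper bound in (3.4) therefore matches. In the first regime we use bounded $\psi$ approaching $s/\mathcal I$, and in the second we use $\psi=\operatorname{sign}(s)/\mathcal J$.

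*Exponential decay.* Here $\tau_H=n^{-2}$ and $\mathcal R_0\ge cL(N^{-1}+n^{-2})$, so the remainders are again negligible. Both $\|a\|_1$ and $\|a\|^2$ equal $\log(1/\lambda)+O(1)$. The same argument applies, with $\lambda=1/N$ in the first regime and $\lambda=n^{-2}$ in the second.

In the first regime of each case we have shown $\mathcal R\sim\mathcal R_{\rm np}$. The last claim follows from (B.7). ∎
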